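# THE OPTIMAL DIMENSION-FREE R-LINEAR RATE OF DETERMINISTIC PROJECTION METHODS FOR LIPSCHITZ STRONGLY PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much one projection onto the feasible set can achieve for a variational inequality whose operator is $\eta$-strongly pseudo-monotone and $L$-Lipschitz on a whole Hilbert space. In infinite dimensions, the best worst-case R-linear factor per projection among deterministic methods is an explicit function $q(\kappa,\chi)$. Here $\kappa=L/\eta$, $\chi=\|Ax^*\|/(\eta r)$, and $1/r\le\infty$ bounds the curvature of the feasible set. For arbitrary closed convex sets, $q=\sqrt{(\kappa-1)/(\kappa+1)}$. When $\kappa^2\ge 2+\chi$, the Lipschitz constant drops out and $q=(\sqrt{1+\chi}-1)/(\sqrt{1+\chi}+1)$. A single algorithm attains this factor asymptotically from every starting point without knowing $\eta$, $L$ or $r$. It uses one projection and finitely many operator evaluations per iteration. The matching lower bound holds even for a known affine operator. When the constants are known, we also prove a non-asymptotic bound on the number of projections.

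**Keywords.** Strongly pseudo-monotone, Variational inequality problem, Projection complexity, R-linear rate, Curvature, Lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and let $A:H\to H$. The variational inequality VI$(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge 0,\quad \forall y\in C. \tag{1.1}$$

We assume that $A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz on $H$, with $\kappa=L/\eta>1$.

The projection method $x_{n+1}=P_C(x_n-\lambda Ax_n)$ converges with factor $1-\Theta(\kappa^{-2})$ for a suitable step size [5]. The extragradient method [7] improves this to $1-\Theta(\kappa^{-1})$ and uses two projections. Since $P_C$ is often the expensive operation, many methods have been designed to call it once per iteration. Censor, Gibali and Reich [2] replace the second projection by one onto a supporting half-space. Kotsalis, Lan and Li [8] obtain the factor $1-\Theta(\kappa^{-1})$ by operator extrapolation. Alternated inertial variants are studied in [15, 16].

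Chu and Zhang [3] combined the projection method with Malitsky's golden ratio averaging [13]:

$$w_n=\frac{\psi-1}{\psi}x_n+\frac1\psi w_{n-1},\qquad x_{n+1}=P_C(w_n-\lambda_nAw_n). \tag{1.2}$$

They sought fast R-linear convergence with one projection per iteration and no knowledge of $L$. The factor they prove is $1-O(\kappa^{-2})$, and their adaptive rule has a parameter that must be smaller than $2\eta/L$.

This raises the question behind all such methods: *what is the best R-linear factor obtainable with one projection per iteration, and can it be reached without knowing any constants?*

Some partial answers are known for monotone operators. If $A$ is strongly monotone, Peaceman–Rachford splitting [12] has factor $\sqrt{(\kappa-1)/(\kappa+1)}$, which is tight for that method [4]. Sliding methods reduce the number of calls to a smooth convex term [9] or to smooth constraint functions. For example, Wu, Luo and Ouyang [18] use $O(\varepsilon^{-1/2})$ constraint gradients and $O(\varepsilon^{-1})$ operator values. These results do not identify the best factor over all methods. They also rely on adding terms to $A$, which does not preserve pseudo-monotonicity.

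Our aim is to answer the question exactly. Write $C=C_0+rB$, where $C_0$ is closed and convex, $B$ is the closed unit ball and $r\ge0$. The choice $r=0$ is always possible. Put

$$\ell=\|Ax^*\|/\eta,\qquad \chi=\ell/r\in[0,\infty],$$

with $\chi=0$ if $\ell=0$, and define

$$q(\kappa,\chi)=\tan\frac\varphi2,\qquad \varphi=\max_{0\le s\le\sqrt{\kappa^2-1}}\Big(\arctan s-\arctan\frac{s}{1+\chi}\Big). \tag{1.3}$$

In particular,

$$q(\kappa,\infty)=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad q(\kappa,\chi)=\frac{\sqrt{1+\chi}-1}{\sqrt{1+\chi}+1}\quad\text{if }\kappa^2\ge2+\chi. \tag{1.4}$$

Our results are as follows.

- One deterministic algorithm, given none of $\eta,L,r$, has R-linear factor at most $q(\kappa,\chi)$ per projection on every such problem (Theorem 5.1).
- If $\dim H=\infty$, no deterministic method that accesses $C$ through projections guarantees a smaller factor, even if it knows $A$ completely (Theorem 6.1).
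- If $\eta,L,r$ are known, accuracy $\varepsilon\le\ell$ is reached with
$$O\big(\min\{\kappa,\sqrt{1+\chi}\}\log(\ell/\varepsilon)+\min\{\kappa,1+\chi\}\log(2\kappa)\big)$$
projections (Theorem 4.2). For fixed finite $\chi$, the condition number enters only through an additive logarithm.

The local mechanism is a Peaceman–Rachford iteration with two step sizes on a moving supporting hyperplane. Near a solution with $Ax^*\neq0$, strong pseudo-monotonicity implies strong monotonicity along this hyperplane. The linear model for the second factor in (1.4) is the Hermitian/skew-Hermitian splitting of Bai, Golub and Ng [1].

Section 2 collects preliminary facts. Section 3 gives the local algorithm, Section 4 globalizes it, and Section 5 removes the need for constants. Section 6 proves the lower bound, and Section 7 gives examples.

## 2. Preliminaries

**Definition 2.1.** A mapping $F$ is *$\eta$-strongly pseudo-monotone* on a set $D$ if, for all $x,y\in D$,
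$$\langle Fy,x-y\rangle\ge0\ \Rightarrow\ \langle Fx,x-y\rangle\ge\eta\|x-y\|^2 .$$
The *R-linear factor* of a sequence $x_n\to x^*$ is $\limsup_n\|x_n-x^*\|^{1/n}$.

**Definition 2.2.** The set $C$ is *$r$-round* if $C=C_0+rB$ for a closed convex set $C_0$.

By Blaschke's rolling theorem, a convex body in $\mathbb R^d$ with $C^2$ boundary and principal curvatures at most $1/r$ is $r$-round.

**Definition 2.3.** A *pair* $(x,\nu)$ consists of $x\in C$ and a vector $\nu$ of norm $0$ or $1$ such that $\langle\nu,y-x\rangle\le0$ for all $y\in C$. Its *residual* is
$$R(x,\nu)=\min_{t\ge0}\|Ax+t\nu\|.$$
Each projection $x=P_Cz$ yields a pair, with $\nu=(z-x)/\|z-x\|$, or $\nu=0$ if $z=x$.

**Lemma 2.4.** Let $F$ be $\eta$-strongly pseudo-monotone and $L$-Lipschitz on a nonempty closed convex set $D$, with $\kappa=L/\eta\ge1$. Let $x\in D$.

(i) ([6]) VI$(F,D)$ has a unique solution $\bar x$.

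(ii) ([5]) If $0<\lambda<2\eta/L^2$, then $(1+2\lambda\eta-\lambda^2L^2)\|P_D(x-\lambda Fx)-\bar x\|^2\le\|x-\bar x\|^2$.

(iii) The extragradient step $y=P_D(x-\frac1{2L}Fx)$, $x^+=P_D(x-\frac1{2L}Fy)$ satisfies $\|x^+-\bar x\|^2\le(1-\frac1{3\kappa})\|x-\bar x\|^2$.

*Proof of (iii).* The standard extragradient estimate [7] is
$$\|x^+-\bar x\|^2\le\|x-\bar x\|^2-\tfrac34\|x-y\|^2-\tfrac1L\langle Fy,y-\bar x\rangle .$$
Now use $\langle Fy,y-\bar x\rangle\ge\eta\|y-\bar x\|^2$ and $\frac34\|x-y\|^2+\frac1\kappa\|y-\bar x\|^2\ge\|x-\bar x\|^2/(\kappa+\frac43)$. □

**Lemma 2.5.** Let $A$ be as in Section 1 and let $C$ be $r$-round.

(i) Every pair satisfies $\eta\|x-x^*\|\le R(x,\nu)$.

(ii) For $y\in H$ and $\lambda>0$, the pair given by $x=P_C(y-\lambda Ay)$ satisfies
$$R(x,\nu)\le(L+1/\lambda)(2+\lambda L)\|y-x^*\|.$$

(iii) If $(x,\nu)$ and $(x',\nu')$ are pairs with unit normals, then $x-r\nu\in C_0$ and
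$$\langle\nu-\nu',x-x'\rangle\ge r\|\nu-\nu'\|^2 .$$

*Proof.* (i) For $t\ge0$ we have $\eta\|x-x^*\|^2\le\langle Ax,x-x^*\rangle\le\langle Ax+t\nu,x-x^*\rangle$.

(ii) We have $R(x,\nu)\le\|Ax-Ay+(y-x)/\lambda\|$ and $\|x-x^*\|\le(1+\lambda L)\|y-x^*\|$.

(iii) Write $x=y+rb$ with $y\in C_0$ and $b\in B$. Since $y+r\nu\in C$, we get $r\langle\nu,\nu-b\rangle\le0$, so $rb=r\nu$. It follows that $x'-r\nu'+r\nu\in C$, and hence $\langle\nu,x-x'\rangle\ge r\langle\nu,\nu-\nu'\rangle$. Add the same inequality with the pairs exchanged. □

We next define the step sizes. Given $\kappa>1$ and $c\ge0$, take $\chi=1/c$ in (1.3). The tangent of the angle being maximized is $s/(1+c+cs^2)$, so the maximizer is $s=\min\{\sqrt{\kappa^2-1},\sqrt{1+1/c}\}$. Put

$$m=\frac1{1+s^2}=\max\Big\{\frac1{\kappa^2},\frac c{1+2c}\Big\},\quad \tau=\sqrt{c^2+2cm+m},\quad\alpha=\tau-c,\quad\beta=\tau+c. \tag{2.1}$$

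With $q=q(\kappa,1/c)$, we then have

$$c+\frac1{1+is}=\tau e^{-i\varphi},\qquad q^2=\frac{\tau-c-m}{\tau+c+m}. \tag{2.2}$$

Thus $q$ is continuous in $(\kappa,c)$. Since $\varphi$ increases with $\chi$ while $\chi^{-1}\tan\varphi$ decreases, we also have

$$q(\kappa,\chi)\le q(\kappa,\infty)\le1-\frac1{2\kappa},\qquad q(\kappa,t\chi)\le t\,q(\kappa,\chi)\quad(t\ge1). \tag{2.3}$$

**Lemma 2.6.** We have $\kappa^{-2}\le\alpha\le1$, $\beta\ge1/\kappa$ and $q\beta\le1$. If $u,a\in H$ satisfy $\langle a,u\rangle\ge\|u\|^2$ and $\|a\|\le\kappa\|u\|$, then
$$\|u-\alpha a\|\le q\|u+\beta a\|.$$

*Proof.* The bounds on $\alpha$ and $\beta$ follow from $c+m\le\tau\le c+\sqrt m$ and $\tau\ge\sqrt m$. Let $\gamma=m(1+2c)-c\ge0$. Expanding with (2.1) and (2.2) gives
$$\frac{\tau+c+m}2\big(q^2\|u+\beta a\|^2-\|u-\alpha a\|^2\big)=2m(1+c)\big(\langle a,u\rangle-\|u\|^2\big)+\gamma\big(\|u\|^2-m\|a\|^2\big)$$
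for all $u,a$. Either $\gamma=0$ or $m=\kappa^{-2}$, so the right side is nonnegative under the hypotheses. Taking $u=0$ in the identity gives $q\beta\le\alpha\le1$. □

## 3. Tangent splitting projection algorithm

The following assumption is used in Sections 3–5.

**Assumption 1.**

(i) $C$ is nonempty, closed, convex and $r$-round for some $r\ge0$.

(ii) $A$ is $\eta$-strongly pseudo-monotone on $H$.

(iii) $A$ is $L$-Lipschitz on $H$, and $\kappa=L/\eta>1$.

If $Ax^*\ne0$, we may replace $A$ by $y\mapsto A(x^*+\ell y)/\|Ax^*\|$ and $C$ by $(C-x^*)/\ell$. After this change,

$$x^*=0,\quad\eta=\ell=1,\quad L=\kappa,\quad r=1/\chi,\quad A0=-\nu^*, \tag{3.1}$$

where $(0,\nu^*)$ is a pair and $\|\nu^*\|=1$. Algorithms 1 and 2 below commute with this rescaling.

**Algorithm 1** (Tangent splitting projection algorithm)

Choose $c\ge0$, an integer $J\ge1$ and a pair $(x_0,\nu_0)$. Compute $\alpha,\beta$ from (2.1). Set $n:=0$.

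1. With $R_n=R(x_n,\nu_n)$ and $Q_ny=y-\langle\nu_n,y\rangle\nu_n$, define
$$D_n=\{w:\langle\nu_n,w-x_n\rangle=0,\ \|w-x_n\|\le2R_n/\eta\},\qquad F_nw=Q_nAw+\frac\eta\beta(w-x_n).$$
Obtain $w_n$ by $J$ extragradient steps for VI$(F_n,D_n)$, starting at $x_n$, with step size $1/(2L+2\eta/\beta)$.
2. Compute the pair $(x_{n+1},\nu_{n+1})$ from
$$x_{n+1}=P_C\Big(w_n-\frac\alpha\eta Aw_n\Big).$$
3. Set $n\leftarrow n+1$ and return to 1.

**Remark 3.1.** The projection onto the disc $D_n$ is explicit. Each iteration therefore calls $P_C$ exactly once.

**Theorem 3.2.** There is an absolute constant $K\ge3$ with the following property. Suppose that Assumption 1 holds, $Ax^*\ne0$, $0\le c\le1/\chi$ and $0<\delta\le1/(4\kappa)$. Put $\kappa'=2(1+\beta\kappa)/(2+\beta)$. If
$$J\ge K\kappa'\log(1/\delta)\qquad\text{and}\qquad R_0\le\delta^K\|Ax^*\|,$$
then Algorithm 1 satisfies
$$\eta\|x_n-x^*\|\le R_n\le10\kappa^3\big(q(\kappa,1/c)+\delta\big)^nR_0,\qquad\forall n\ge0 .$$

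*Proof.* Use the normalization (3.1) and write $q=q(\kappa,1/c)$. Let $Q^*$ be the orthogonal projection onto $(\nu^*)^\perp$. In this proof, $O(t)$ denotes a quantity of norm at most $(2\kappa)^{K_0}t$, where $K_0$ is absolute and independent of $K$.

*Step 1: the error of a pair.* For a pair $(x,\nu)$ with $\|\nu\|=1$ and residual $R$, put
$$v=\nu-\nu^*,\qquad E=\|x+\alpha v\|.$$
Lemma 2.5(iii) gives $\langle x,v\rangle\ge c\|v\|^2$. Since $\beta-\alpha=2c$, it follows that

$$\|x\|^2+\alpha^2\|v\|^2\le E^2,\qquad \|x-\beta v\|\le E. \tag{3.2}$$

From $\langle\nu^*,x\rangle\le0\le\langle\nu,x\rangle$ and $\|\nu\|=\|\nu^*\|=1$, we get

$$|\langle\nu^*,x\rangle|+|\langle\nu,x\rangle|\le\|v\|\|x\|,\qquad\langle\nu^*,v\rangle=-\tfrac12\|v\|^2 . \tag{3.3}$$

Let $t$ attain the minimum defining $R$. Since $\|x\|\le R$, we have $\|t\nu-\nu^*\|\le2\kappa R$. This estimate holds for every pair, so $R_0\le\delta^K$ forces $\nu_0\neq0$. For unit $\nu$ it gives $\|v\|\le4\kappa R$. Conversely, $R\le\|Ax+\nu\|\le\kappa\|x\|+\|v\|$. Therefore

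$$E\le5\kappa R,\qquad R\le2\kappa^2E. \tag{3.4}$$

Consider one iteration from a pair with unit normal and $E\le5\kappa\delta^K$. We drop the index $n$. For $K$ large, every term $O(E)$ below is smaller than any prescribed fixed power of $\delta$.

*Step 2: the inner problem.* Let $y,y'\in D$ and $h=y'-y$. Then $y=O(E)$, $Ay=-\nu+O(E)$ and $h\perp\nu$. Hence the projection $h'$ of $h$ onto $(Ay)^\perp$ satisfies $h'=h+O(E\|h\|)$. Strong pseudo-monotonicity gives
$$\langle A(y+h')-Ay,h'\rangle\ge\|h'\|^2 .$$
By Lipschitz continuity, $\langle Ay'-Ay,h\rangle\ge(1-O(E))\|h\|^2\ge\frac12\|h\|^2$.

Thus, on $D$, the mapping $F$ is strongly monotone with modulus $\frac12+\frac1\beta$ and Lipschitz with constant $\kappa+\frac1\beta\le2\kappa$. The ratio of these constants is $\kappa'$.

Since $\|Fx\|\le R$, the solution $\bar w$ of VI$(F,D)$ satisfies $\|\bar w-x\|\le R/(\frac12+\frac1\beta)$. If $R>0$, it lies in the relative interior of $D$. As $F\bar w\perp\nu$, this gives $F\bar w=0$. The same conclusion is immediate if $R=0$. By Lemma 2.4(iii), the computed point $w$ satisfies

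$$w=O(E),\qquad Fw=O(\theta E),\qquad\text{where }\theta=\delta^{K/6}. \tag{3.5}$$

*Step 3: contraction in the tangent space.* Put $u=Q^*w$ and $a=Q^*Au$. By (3.3),
$$\langle\nu^*,w\rangle=\langle\nu,x\rangle-\langle v,w\rangle=O(E^2),$$
so $u=w+O(E^2)$. Since $\langle A0,u\rangle=0$, strong pseudo-monotonicity gives $\langle a,u\rangle\ge\|u\|^2$. Also $\|a\|=\|Q^*(Au-A0)\|\le\kappa\|u\|$.

We have $Aw+\nu=O(E)$ and $\|Q-Q^*\|\le2\|v\|$. Together with (3.3), these give
$$QAw=Q(Aw+\nu)=Q^*(Aw+\nu)+O(E^2)=a+v+O(E^2).$$
Now (3.5) and $1/\beta\le\kappa$ imply $u+\beta a=x-\beta v+\beta\,O(E^2+\theta E)$. Using Lemma 2.6, including $q\beta\le1$, and (3.2), we obtain

$$\|u-\alpha a\|\le qE+O(E^2+\theta E). \tag{3.6}$$

*Step 4: the projection.* Let $z=w-\alpha Aw$. Write $z=x_++\mu\nu_+$, where $(x_+,\nu_+)$ is the new pair and $\mu=\|z-x_+\|$. We have $z=\alpha\nu^*+O(E)$ and $P_C(\alpha\nu^*)=0$. Both $P_C$ and $I-P_C$ are nonexpansive, so
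$$x_+=O(E),\qquad\mu\nu_+=\alpha\nu^*+O(E).$$
Since $\alpha\ge\kappa^{-2}$, it follows that $\mu=\alpha+O(E)>0$, $\|\nu_+\|=1$ and $v_+=\nu_+-\nu^*=O(E)$. Applying (3.3) to the new pair gives
$$x_++\alpha v_+=Q^*(x_++\mu v_+)+O(E^2)=Q^*z+O(E^2)=u-\alpha a+O(E^2).$$

By (3.6), $E_+\le(q+O(E+\theta))E\le(q+\delta)E$ for a sufficiently large absolute $K$. Since $q+\delta<1$ by (2.3), the argument can be iterated. The theorem follows from (3.4) and Lemma 2.5(i). □

**Remark 3.3.** The saving in projections costs few extra evaluations of $A$. From $\tau^2\le(c+m)^2+(c+m)$ and (2.2), we get
$$\frac1{1-q}\le\frac{2\tau}{c+m}\le2\Big(1+\frac2\beta\Big),\qquad\text{so}\qquad\frac{\kappa'}{1-q}\le8\kappa .$$
Take $\delta=1/(4\kappa)$ and the least admissible $J$. In the regime of Theorem 3.2, each further digit of accuracy then costs $O(\kappa\log(2\kappa))$ evaluations. This is within a logarithmic factor of the extragradient bound.

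## 4. Golden ratio half-space algorithm

We now show how to reach the regime of Theorem 3.2. When $r>0$, the averaging in (1.2) does this at a rate independent of $L$. Let $x^\circ$ be the solution of VI$(A,H)$, so that $Ax^\circ=0$.

**Algorithm 2** (Golden ratio half-space algorithm)

Choose $\psi>1$, $\xi>0$ and $w_0$ with $\|w_0-x^\circ\|\le\xi$. Set $n:=0$.

1. Compute the pair $(p_n,\nu_n)$ from $p_n=P_Cw_n$. If $p_n=w_n$, stop and set $w_k=w_n$ for all $k>n$.
2. Let $H_n=\{y:\langle\nu_n,y-p_n\rangle\le0\}$. Find $x_{n+1}\in H_n$ within distance $\xi$ of the solution of VI$(A,H_n)$, and put
$$w_{n+1}=\frac{\psi-1}\psi x_{n+1}+\frac1\psi w_n .$$
3. Set $n\leftarrow n+1$ and return to 1.

By Lemmas 2.4 and 2.5, applied on $H$ and $H_n$, the points $w_0$ and $x_{n+1}$ can be computed with finitely many evaluations of $A$ and no call to $P_C$. The next argument is related to the analysis of the conditional gradient method on strongly convex sets [11].

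**Theorem 4.1.** Suppose that Assumption 1 holds, $0<\chi<\infty$, $\psi\le1+2/\chi$ and $\xi\le\ell$. Then Algorithm 2 satisfies
$$\|w_n-x^*\|^2\le2\psi^{-n}\ell^2+2\xi\ell,\qquad\forall n\ge0 .$$

*Proof.* Use (3.1), and define
$$b(y)=\|y\|^2-\langle\nu^*,y\rangle,\qquad f(y)=\operatorname{dist}(y,C_0)-r,\qquad\Phi=b+f .$$
Since $\langle\nu^*,\cdot\rangle\le-r$ on $C_0$, we have $f(y)\ge\langle\nu^*,y\rangle$. Hence $\Phi(y)\ge\|y\|^2$.

Let $\bar x$ solve the variational inequality on a closed convex set containing $C$. Then $\langle A\bar x,0-\bar x\rangle\ge0$, and strong pseudo-monotonicity gives $b(\bar x)\le0$. As $b(y)=\|y-\nu^*/2\|^2-\frac14$, we obtain $b(w_0)\le2\xi$, $b(x_{n+1})\le2\xi$ and $\|w_0\|\le2$. In particular, $\Phi(w_0)\le2+2\xi$.

By convexity, $b(w_n)\le2\xi$ for all $n$. If $w_n\in C$, this gives $\|w_n\|^2\le2\xi$, as required.

Otherwise, put $t=1-1/\psi$, $\Delta=x_{n+1}-w_n$ and $d=\|w_n-p_n\|=f(w_n)$. Since $p_n-r\nu_n\in C_0$ and $\langle\nu_n,\Delta\rangle\le-d$,
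$$f(w_{n+1})\le\|(r+d)\nu_n+t\Delta\|-r\le(1-t)f(w_n)+\frac{t^2}{2r}\|\Delta\|^2 .$$
Moreover,
$$b(w_{n+1})\le(1-t)b(w_n)+2t\xi-t(1-t)\|\Delta\|^2 .$$
The condition on $\psi$ says that $t/(2r)\le1-t$. Adding the two estimates gives $\Phi(w_{n+1})-2\xi\le\psi^{-1}(\Phi(w_n)-2\xi)$, and the claim follows. □

**Theorem 4.2.** Suppose that Assumption 1 holds and that $\eta,L,r$ are known. Let $\varepsilon>0$ and $0<\delta\le1/(4\kappa)$. A point within distance $\varepsilon$ of $x^*$ can be computed with finitely many evaluations of $A$ and at most

$$\frac{\log\max\{1,\ell/\varepsilon\}}{\log\big(1/(q(\kappa,\chi)+\delta)\big)}+K'\min\{\kappa,1+\chi\}\log\frac1\delta \tag{4.1}$$

projections onto $C$. Here $K'$ is an absolute constant, and $\ell$ need not be known.

*Proof.* *Stage 1: finding the scale.* Let $d^\circ=\operatorname{dist}(x^\circ,C)$. Strong pseudo-monotonicity and (1.1) give
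$$\eta\|x^*-x^\circ\|^2\le\langle Ax^*,x^*-x^\circ\rangle\le\langle Ax^*,P_Cx^\circ-x^\circ\rangle\le\|Ax^*\|d^\circ .$$
Together with $\|Ax^*\|\le L\|x^*-x^\circ\|$, this yields
$$d^\circ\le\|x^*-x^\circ\|\le\ell\le\kappa\|x^*-x^\circ\|\le\kappa^2d^\circ .$$

Compute $y$ within distance $\varepsilon/(4\kappa)$ of $x^\circ$, and use one projection to find $d=\operatorname{dist}(y,C)$. If $d\le\varepsilon/(2\kappa)$, then $\|y-x^*\|\le\varepsilon$ and we stop. Otherwise,
$$d/2\le\ell\le2\kappa^2d,\qquad\|y-x^*\|\le2\ell .$$

*Stage 2: finding a good pair.* Put $\theta=(\delta/2)^K$ and $\zeta=\theta/(24\kappa^3)$. To test a point $y'$, project $y'-Ay'/L$ and accept the resulting pair if its residual is at most $\theta\eta d/2$. An accepted pair has residual at most $\theta\|Ax^*\|$. By Lemma 2.5(ii), the test succeeds whenever $\|y'-x^*\|\le\zeta\ell$.

Run the following searches, alternating their projections, until a pair is accepted.

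- Run the extragradient method on $C$ from $P_Cy$ and test every iterate. This succeeds within $O(\kappa\log(1/\zeta))$ projections.
- If $r>0$, then for $j=0,1,\dots$ run $\lceil\log(4/\zeta^2)/\log\psi\rceil$ iterations of Algorithm 2 with $\psi=1+2^{-j}$ and $\xi=\zeta^2d/8$, and test the last iterate. By Theorem 4.1, this succeeds once $2^j\ge\chi/2$. It uses $O((1+\chi)\log(1/\zeta))$ projections in total.

The implied constants are absolute, and $\log(1/\zeta)=O(\log(1/\delta))$.

*Stage 3: the local iteration.* Let $(x_0,\nu_0)$ be the accepted pair, and put $G=\|Ax_0\|+\kappa R_0$. By Lemma 2.5(i),
$$\|Ax^*\|\le G\le(1+\delta/2)\|Ax^*\|.$$
Take $c=\eta r/G$. Then $c\le1/\chi$, and (2.3) gives $q(\kappa,1/c)\le q(\kappa,\chi)+\delta/2$. Apply Theorem 3.2 with $\delta/2$ in place of $\delta$. Since $10\kappa^3\theta\le1$, it gives $R_n/\eta\le\ell\,(q(\kappa,\chi)+\delta)^n$. Stop when $R_n\le\eta\varepsilon$. □

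Both expressions in (1.4) are upper bounds for $q(\kappa,\chi)$. Taking $\delta=1/(4\kappa)$ in (4.1) therefore gives the bound stated in the introduction.

## 5. Parameter-free projection algorithm

We now remove all knowledge of the constants, together with the loss $\delta$. The algorithm tests conjectured rates against the computable residual, in the spirit of Levin's universal search [10].

A *routine* is one of the following iterations on pairs:

(a) Algorithm 1, with an integer $J\ge1$, a rational $c\ge0$, and rational guesses $\tilde L>\tilde\eta>0$ in place of $L,\eta$;

(b) the iteration $x\mapsto P_C\big((I-\lambda A)^Nx\big)$, with a rational $\lambda>0$ and an integer $N\ge1$.

Every routine is well defined even when its guesses are wrong. Each iteration uses one projection onto $C$ and finitely many evaluations of $A$.

A *claim* consists of a routine, an integer $M\ge1$ and a rational $\rho\in(0,1)$. List the claims with indices $i=1,2,\dots$ so that each occurs infinitely often. Add a claim with index $0$, an arbitrary routine and $M_0=\rho_0=1$. Let $k(n)$ be the largest $k\le n$ such that

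$$(2k+1)\max_{i\le k}\log(M_i/\rho_i)\le\sqrt n . \tag{5.1}$$

Then $k(n)$ is nondecreasing and tends to infinity.

**Algorithm 3** (Parameter-free projection algorithm)

Project any starting point to obtain a pair. The *record* is the pair of least residual found so far. Set $n:=1$.

1. Among the undiscarded indices $i\le k(n)$, select the one with least $\rho_i$, breaking ties by the least index. If $n=1$ or the selected index has changed, restart its routine from the record.
2. Perform one iteration of the routine and update the record. Denote the record point by $\hat x_n$ and its residual by $\hat R_n$.
3. Let $j$ be the number of iterations since the last restart, and let $\hat R$ be the record residual at that restart. If $\hat R_n>M_i\rho_i^j\hat R$, discard the index $i$.
4. Set $n\leftarrow n+1$ and return to 1.

**Theorem 5.1.** For every starting point and every triple $(\eta,L,r)$ for which Assumption 1 holds, Algorithm 3 satisfies
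$$\limsup_{n\to\infty}\|\hat x_n-x^*\|^{1/n}\le q(\kappa,\chi).$$

*Proof.* Index $0$ is never discarded, so the algorithm is well defined. The selection changes only when an index is admitted or discarded. The first $n$ iterations thus consist of at most $2k(n)+1$ runs.

A run of length $j$ with index $i$ passes its first $j-1$ tests. It therefore multiplies the record residual by at most $M_i\rho_i^{j-1}$. Let $\rho(t)$ be the rate selected at time $t$. By (5.1) and Lemma 2.5(i),

$$\eta\|\hat x_n-x^*\|\le\hat R_n\le e^{\sqrt n}\hat R_0\prod_{t=1}^n\rho(t). \tag{5.2}$$

If an index $i$ is never discarded, then $\rho(t)\le\rho_i$ for all large $t$.

Consider routine (b) with $N=1$ and $\lambda<2\eta/L^2$. By Lemmas 2.4(ii) and 2.5, there are $M$ and $\rho<1$ such that $R_j\le M\rho^jR_0$ from every pair. The corresponding claim is never discarded, so (5.2) gives $\hat R_n\to0$.

Now fix a rational $\rho\in(q(\kappa,\chi),1)$. It suffices to find an index with rate $\rho$ that is never discarded.

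Suppose first that $Ax^*=0$. Then $x^*$ solves both VI$(A,H)$ and VI$(A,C)$. By Lemma 2.4(ii), routine (b) with the same $\lambda$ and large $N$ contracts the distance to $x^*$ by a factor at most $\rho$. Hence $R_j\le\|Ax_j\|\le\kappa\rho^jR_0$ from every pair, which gives the required claim.

Suppose next that $Ax^*\neq0$. By continuity of $q$, choose rationals $\tilde\eta\le\eta$, $\tilde L\ge L$, $c\le\tilde\eta r/\|Ax^*\|$ and a small $\delta>0$ with
$$q(\tilde L/\tilde\eta,1/c)+\delta\le\rho .$$
Assumption 1 holds with $\tilde\eta,\tilde L$. By Theorem 3.2, for large $J$ and $M$, routine (a) satisfies $R_j\le M\rho^jR_0$ whenever $R_0$ is below a fixed positive threshold. This claim occurs infinitely often in the list. A copy admitted after $\hat R_n$ has fallen below the threshold is never discarded. □

**Remark 5.2.** Theorem 5.1 is asymptotic. It shows that ignorance of the constants costs nothing in the R-linear factor, but it gives no useful bound on the initial phase.

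## 6. Lower bound for projection methods

A *deterministic projection method* is given the whole mapping $A$ and the numbers $\eta,L,r,\ell$. It learns about $C$ only by choosing points $z_1,z_2,\dots\in H$ and receiving $P_Cz_1,P_Cz_2,\dots$. The output $\hat x_n$ and the next query $z_{n+1}$ are arbitrary functions of the given data and the first $n$ answers. This covers arbitrary inertia, averaging, adaptive step sizes and half-space projections.

The proof uses a resisting oracle in the manner of Nemirovsky [14]. Dividing the links of a chain between two operators is a device also used in [17].

**Theorem 6.1.** Let $\dim H=\infty$, $L>\eta>0$, $\ell>0$ and $r\ge0$. There is an affine, $\eta$-strongly monotone, $L$-Lipschitz mapping $A$ with the following property. For every deterministic projection method, there is an $r$-round set $C$ containing $0$ such that $\|Ax^*\|=\eta\ell$ and
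$$\|\hat x_n-x^*\|\ge\frac{\ell}{\sqrt2\,\kappa}\,q(\kappa,\chi)^n,\qquad\forall n\ge0 .$$

*Proof.* By scaling, assume $\eta=\ell=1$. Take $c=r=1/\chi$ in (2.1) and (2.2). Regard $H$ as a complex Hilbert space whose inner product has real part $\langle\cdot,\cdot\rangle$. Fix a unit vector $e_0$ and put
$$\sigma=\tau\sqrt{2(1-q^2)},\qquad x^\circ=\tfrac12(1+e^{-i\varphi})\sigma e_0,\qquad Ax=(1+is)(x-x^\circ).$$
This mapping is $1$-strongly monotone and has Lipschitz constant $\sqrt{1+s^2}\le\kappa$.

*The feasible set.* Let $e_0,e_1,\dots$ be a complex-orthonormal sequence, to be chosen below. Let $S$ be the real-linear orthogonal involution that exchanges $e_k$ and $ie_{k+1}$ for every $k\ge0$ and fixes the real orthogonal complement of these vectors. Let $V$ be its fixed subspace, and set
$$C=V+rB .$$
Since $P_V=(I+S)/2$, the projection $P_Cz$ is determined by $z$ and $Sz$.

*The solution.* Put
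$$p=\sigma\sum_{k\ge0}q^ke_k,\qquad y=\frac{p+Sp}2\in V,\qquad v=\frac{p-Sp}{2\tau}\in V^\perp .$$
We have $Sp=i\sigma\sum_{k\ge0}q^ke_{k+1}$. Hence $\langle p,Sp\rangle=0$, $\|v\|=1$ and $p+iqSp=\sigma e_0$. Using (2.2) and $(1-e^{-i\varphi})/(1+e^{-i\varphi})=iq$, we find
$$y+cv+\frac v{1+is}=y+\tau e^{-i\varphi}v=\frac{1+e^{-i\varphi}}2\,(p+iqSp)=x^\circ .$$
Thus $x^*=y+rv\in C$ satisfies $Ax^*=-v$. Since $v$ is an outer normal to $C$ at $x^*$, this point solves (1.1), and $\|Ax^*\|=1$.

We have $x^*=x^\circ-v/(1+is)$. For $k\ge1$, the complex coordinate of $v$ along $e_k$ is $\sigma(q^k-iq^{k-1})/(2\tau)$. The component of $x^*$ in the closed complex span of $\{e_k:k>n\}$ therefore has squared norm

$$\frac{m(1+q^2)}2\,q^{2n}\ge\frac{q^{2n}}{2\kappa^2}. \tag{6.1}$$

*The choice of the sequence.* Suppose that $e_0,\dots,e_{n-1}$ and the first $n-1$ answers have been fixed. They determine $\hat x_{n-1}$ and $z_n$. Choose a unit vector $e_n$ that is complex-orthogonal to
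$$e_0,\dots,e_{n-1},\qquad z_1,\dots,z_n,\qquad\hat x_0,\dots,\hat x_{n-1}.$$
Every $e_k$ with $k\ge n$ will be complex-orthogonal to $z_n$. So $Sz_n$ involves only the exchanges $e_k\leftrightarrow ie_{k+1}$ with $k<n$, and these are now fixed. The answer $P_Cz_n$ is thus determined and is consistent with all later choices.

For the resulting set $C$, each $\hat x_n$ is complex-orthogonal to all $e_k$ with $k>n$. The conclusion follows from (6.1). □

**Corollary 6.2.** Let $\dim H=\infty$, and consider the problems satisfying Assumption 1 with given $\eta,L,r$ and $\ell>0$. The least worst-case R-linear factor per projection among deterministic projection methods is exactly $q(\kappa,\chi)$. Algorithm 3 attains it for all these classes simultaneously.

*Proof.* Strong monotonicity implies strong pseudo-monotonicity with the same modulus. Combine Theorems 5.1 and 6.1. □

## 7. Examples

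**Example 7.1.** Table 1 evaluates (1.4) for $\kappa=100$. For comparison, the factor proved in [3] for (1.2) corresponds to more than $46{,}000$ projections per decimal digit at this value of $\kappa$.

TABLE 1. Optimal asymptotic rates for $\kappa=100$, computed from (1.4).

| $\chi$ | $\infty$ | $99$ | $8$ | $3$ |
|---|---|---|---|---|
| $q(\kappa,\chi)$ | $\sqrt{99/101}$ | $9/11$ | $1/2$ | $1/3$ |
| Projections per digit | $230$ | $11.5$ | $3.3$ | $2.1$ |

The last three columns do not change when $\kappa$ increases.

**Example 7.2.** If $Ax^*=0$, then $\chi=0$ and Theorem 5.1 gives the factor $0$. The solution is then an unconstrained zero of $A$, which can be approximated without projecting onto $C$. Both test problems in [3] have this form, so they do not measure the intrinsic cost of projections.

## 8. Conclusion

For operators that are strongly pseudo-monotone and Lipschitz on an infinite-dimensional Hilbert space, the optimal deterministic R-linear factor per projection is $q(\kappa,\chi)$. It can be attained without knowledge of any constant, and it is the same as for affine strongly monotone operators. When $\kappa^2\ge2+\chi$, it depends only on the curvature parameter $\chi$.

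The lower bound does not cover randomized methods or asymptotic rates in a fixed finite dimension. We also do not know whether the additive term in (4.1) is optimal.
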